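# Limits of Trading Dimension for Problem Instances: Most Convex Surrogates Cannot Be Split

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent convex surrogate over $n$ outcomes may need a large prediction dimension $d$. A common remedy is to solve several problem instances of smaller dimension and combine their outputs. Known lower bounds for general convex instances see only the total dimension, so they leave open that splitting is always free. We show that it is typically as expensive as it could be. For all $2\le d<n$, there is a discrete loss for which convex instances of dimensions $k_1,\dots,k_m$ can be combined consistently if and only if $\max_j k_j\ge d$ or $\sum_j k_j\ge n-1$. The lower bound holds even when each instance is chosen after the earlier ones are solved, and even when consistency is required on only a small fraction of the simplex. It also holds for an open dense set of convex losses, and for the exponential and logistic losses on almost every embedding that surrounds the origin. Finally, we show that for the mode, splitting with a linear regret bound changes from cheap to expensive at noise level $1/2$.

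## 1 Introduction

Discrete prediction tasks are usually learned by minimizing a convex surrogate $L:\mathbb R^d\times\mathcal Y\to\mathbb R$ and linking its predictions back to the task. The dimension $d$ is the number of model outputs, and consistency can force it to be large. For classification over $n$ outcomes, it forces $d\ge n-1$ [17].

Many methods therefore divide the work among smaller problems. Output codes solve these problems in parallel [6, 18], and filter trees solve them in sequence [3]. Nueve et al. [16] formalize the resulting trade-off between the number of instances and the dimension of each one. They recover the mode from $O(n^2)$ instances of dimension $n/2$, and they ask which other properties can be obtained from multiple instances of reduced dimension.

Every property can be obtained from $n-1$ scalar instances, since these suffice to estimate the whole label distribution. The substance of the question is therefore whether *a task with a low-dimensional surrogate can be split while keeping the total dimension low*. The same issue arises in property elicitation, where complexity has been defined through individually elicitable scalars [12], through conditional elicitation [7], and through jointly elicitable vectors [10].

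The standard lower bounds cannot settle this question. They find a flat of small codimension inside a level set [17, 8]; see [20] for a recent application. Applied to several instances, they bound only the sum of the dimensions, and so never exceed the dimension of the best joint surrogate. We know of no earlier lower bound for arbitrary convex instances that depends on how the dimension is divided.

We prove that the typical answer is all or nothing: *either one instance is as large as the original surrogate, or the instances together are large enough to estimate the entire distribution.* We first give a geometric condition on a loss under which every cheaper scheme fails on most of the simplex (Theorem 1). The conclusion extends to an open dense set of convex losses (Theorem 2). This yields our main result, a discrete loss whose trade-off we determine exactly for each $n$ and $d$ (Theorem 3). For example, one planar instance can be worth exactly $n-1$ scalar ones. The exponential and logistic losses give explicit examples (Theorem 4). Lastly, we return to the mode, and show that once the top label may lack a majority, one instance of dimension $O(\log n)$ achieves a regret bound that takes $\Omega(n)$ parallel instances of bounded dimension (Theorem 5).

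## 2 Background and Notation

Let $\mathcal Y$ be a set of $n\ge3$ outcomes. Let $\Delta\subset\mathbb R^n$ be the probability simplex, $\Delta^\circ$ the distributions of full support, and $\mathrm{vol}$ the uniform probability measure on $\Delta$. The *regret* of a report $r$ under a loss $\ell:\mathcal R\times\mathcal Y\to\mathbb R$ is
$$\mathrm{reg}_\ell(r,p)=\mathbb E_{p}\,\ell(r,Y)-\inf_{r'\in\mathcal R}\mathbb E_{p}\,\ell(r',Y).$$
The loss is *discrete* if $\mathcal R$ is finite. A loss on $\mathbb R^d$ is convex or polyhedral if it is so for every outcome. A surrogate $L$ and link $\psi$ are *calibrated* for a discrete $\ell$ if, for each $p$, the regret $\mathrm{reg}_L(u,p)$ is bounded away from zero over all $u$ for which $\psi(u)$ is suboptimal. As usual, we fix a feature value and work with the conditional label distribution $p$. Appendix A collects the notation.

### 2.1 Problem Instances, Width, and Cost

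**Definition 1 (Instance).** An *instance* of dimension $k\ge1$ is a convex loss $M:\mathbb R^k\times\mathcal Y\to\mathbb R$ whose expectation attains its minimum for each $p\in\Delta^\circ$. Any such minimizer is an *answer* at $p$.

Attainment is only a convenience; see the remark in Appendix B.1.

**Definition 2 (Protocol).** A *protocol* repeatedly chooses an instance and receives an answer, and finally outputs a report. Each choice, and the output, may be an arbitrary function of the earlier answers. A *run at $p$* is an execution in which every answer is an answer at $p$.

The *width* is the largest dimension of an instance used. The *cost* is the largest sum of dimensions along one execution. The protocol is *parallel* if its instances are fixed in advance.

**Definition 3 (Optimality).** A protocol is *$\varepsilon$-optimal* for $\ell$ on $S\subseteq\Delta^\circ$ if every run at every $p\in S$ outputs a report of regret at most $\varepsilon$. It is *consistent* if it is $0$-optimal on $\Delta^\circ$.

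An instance with a calibrated link is a consistent protocol. The $(n,d,m)$-polytope schemes of [16] are parallel protocols of width $d$ and cost $md$ whose instances are square losses. For the two properties studied there, splitting is free.

**Proposition 1.** *Let $(v_y)_{y\in\mathcal Y}$ affinely span $\mathbb R^d$. Instances of dimensions $k_1,\dots,k_m$ can form a consistent protocol for the square loss $\|u-v_y\|^2$ if and only if $\sum_jk_j\ge d$. For the 0-1 loss, the condition is $\sum_jk_j\ge n-1$. The latter condition suffices for every loss that has optimal reports.*

*Proof.* A square-loss instance of dimension $k$ returns any $k$ expectations of our choice. For sufficiency, distribute among the instances the coordinates of $\mathbb E_pv_Y$, or $n-1$ coordinates of $p$.

Necessity is the flat argument of [17, 8]. If $w$ answers $M$ at $p$, there are subgradients $g_y\in\partial M(w,y)$ with $\sum_yp_yg_y=0$. Then $w$ is an answer at every $q$ with $\sum_yq_yg_y=0$. So a run at the uniform distribution $p$ is also a run at $p\pm z$, for all small $z$ in a subspace of $\{z:\sum_yz_y=0\}$ of codimension at most $\sum_jk_j$.

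If $\sum_jk_j<d$, some such $z$ changes $\mathbb E\,v_Y$. If $\sum_jk_j<n-1$, some such $z$ is nonzero, and then $p+z$ and $p-z$ have no common mode. ∎

In particular, two convex instances of dimension $\lfloor n/2\rfloor$ suffice for the mode. We now name the opposite behavior. Throughout, $2\le d\le n-1$.

**Definition 4 (Indivisible Loss).** A protocol is *small* if its width is less than $d$ and its cost is less than $n-1$. For $\eta\in(0,1)$, a loss is *$(d,\eta)$-indivisible* if there is an $\varepsilon>0$ such that $\mathrm{vol}(S)\le\eta$ for every Borel set $S$ on which some small protocol is $\varepsilon$-optimal.

## 3 Twisted Losses and the Size of Calibration Regions

An answer to a $k$-dimensional instance amounts to at most $k$ linear constraints on $p$. If the target varies in $d>k$ directions, it still varies under those constraints. For the square loss, each constraint can permanently remove one direction. We isolate losses for which the missing directions reappear at almost every distribution satisfying the constraints (§3.1). We then show that $p$ remains well spread after an answer (§3.2), and iterate (§3.3).

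### 3.1 Twisted Losses

A *slice* is a nonempty set $F=A\cap\Delta^\circ$, where $A$ is a linear subspace of $\mathbb R^n$. Its dimension is $\dim A-1$, and its direction space is $T_F=\{z\in A:\sum_yz_y=0\}$.

Call a convex loss $L$ on $\mathbb R^d$ *regular* if two conditions hold. First, it is real analytic on an open set $\Omega$. Second, for each $p\in\Delta^\circ$, the expected loss has a minimizer $\Gamma(p)\in\Omega$ at which its Hessian is positive definite. This minimizer is unique.

Let $G(u)$ be the $d\times n$ matrix with columns $\nabla L(u,y)$. The level set of $\Gamma$ at $u\in\Omega$ is $\{q\in\Delta^\circ:G(u)q=0\}$. By the implicit function theorem, $\Gamma$ is analytic, and at $u=\Gamma(p)$,
$$D\Gamma(p)\,z=-\Big(\sum_yp_y\nabla^2L(u,y)\Big)^{-1}G(u)\,z.\tag{1}$$
Let the columns of $B$ be a basis of $A$, and let $p\in F$. Since $A=\mathbb Rp\oplus T_F$ and $G(\Gamma(p))p=0$,
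$$\text{the rank of }\Gamma|_F\text{ at }p\text{ equals }\operatorname{rank}\,G(\Gamma(p))B.\tag{2}$$

**Definition 5 (Twisted Loss).** A regular loss is *twisted* if $\Gamma$ is nonconstant and, on every slice $F$, the map $\Gamma|_F$ either is constant or has rank $\min(d,\dim F)$ at some point.

In the second case, analyticity gives this rank at almost every point of $F$.

### 3.2 Conditioning on One Instance

Let $\mathcal M(f,r)$ be the set of probability measures $\nu$ on $\Delta$ whose density, with respect to Lebesgue measure on some $f$-dimensional slice $F_\nu$, is a polynomial of degree at most $r$. Convergence of measures always means weak convergence. The next two lemmas are proved in Appendix B.1.

**Lemma 1.**

*(a) Suppose $\nu_t\in\mathcal M(f,r)$ converge to $\nu$ and $\nu(\Delta^\circ)>0$. Then $\nu\in\mathcal M(f,r)$. Along a subsequence, each point of $F_\nu$ is a limit of points of $F_{\nu_t}$.*

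*(b) Suppose $\nu_t$ are random elements of $\mathcal M(f,r)$ with $\mathbb E\nu_t\to\mu$ and $\mu(\Delta^\circ)=1$. Then a subsequence can be realized on one probability space so that it converges almost surely to a random $\nu\in\mathcal M(f,r)$ with $\mathbb E\nu=\mu$.*

**Lemma 2.** *Let $\mu\in\mathcal M(f,r)$, and let $M$ be an instance of dimension $k<f$. There is a random $\nu\in\mathcal M(f-k,r+k)$ with $\mathbb E\nu=\mu$ such that, almost surely, a single report answers $M$ at every point of $F_\nu$.*

Lemma 2 is in the spirit of localization [13] and of the disintegration of Lebesgue measure along the faces of a convex function [4]. For us, the key point is that the degree bound does not depend on the scale or smoothness of $M$. This gives compactness over all protocols at once.

### 3.3 Calibration Regions of Small Protocols

Let $\mathcal C_d$ be the space of nonnegative convex losses on $\mathbb R^d$, with the topology of uniform convergence on compact sets.

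**Theorem 1.** *Let $L\in\mathcal C_d$ be twisted and let $\eta\in(0,1)$. Every loss in some neighborhood of $L$ is $(d,\eta)$-indivisible.*

*Proof.* Call a protocol *$\delta$-accurate* on $S$ if every run at every $p\in S$ outputs a point within distance $\delta$ of $\Gamma(p)$.

**Part 1 (An induction over slices).** We prove the following claim, for all $r$, by induction on $f$.

> Let $\mu_t\to\mu$ in $\mathcal M(f,r)$, with $\Gamma$ nonconstant on $F_\mu$. Let $\Pi_t$ have width less than $d$ and cost less than $f$, and be $\delta_t$-accurate on a Borel set $S_t$. If $\delta_t\to0$, then $\mu_t(S_t)\to0$.

It suffices to find, within any subsequence, a further subsequence on which the conclusion holds. We may therefore assume that one of two cases holds for all $t$. Only the first can occur when $f=1$.

*Case 1: $\Pi_t$ outputs a point $u_t$ without solving an instance.* We may assume $u_t\to u$ or $\|u_t\|\to\infty$. Accordingly, let $C_\gamma$ be the set of $p\in\Delta^\circ$ with $\|\Gamma(p)-u\|\le\gamma$, or with $\|\Gamma(p)\|\ge1/\gamma$.

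Eventually $S_t\subseteq C_\gamma$. The set $C_\gamma\cup(\Delta\setminus\Delta^\circ)$ is closed, so $\limsup_t\mu_t(S_t)\le\mu(C_\gamma)$. As $\gamma\downarrow0$, the sets $C_\gamma\cap F_\mu$ decrease to the empty set or to a slice of smaller dimension. Hence $\mu(C_\gamma)\to0$.

*Case 2: $\Pi_t$ begins with an instance of dimension $k$, the same $k$ for all $t$.* Here $1\le k<\min(d,f)$. Lemma 2 writes $\mu_t=\mathbb E\nu_t$. By Lemma 1(b), we may assume that $\nu_t\to\nu$ almost surely in $\mathcal M(f-k,r+k)$, with $\mathbb E\nu=\mu$.

Since $L$ is twisted, $\Gamma|_{F_\mu}$ has rank $\min(d,f)$ on a set of full $\mu$-measure. Almost surely this set has full $\nu$-measure. Then $F_\nu$ has codimension $k$ in $F_\mu$, and $\Gamma|_{F_\nu}$ has rank at least $\min(d,f)-k\ge1$ somewhere. So $\Gamma$ is nonconstant on $F_\nu$.

Fix a realization with these properties, and let $w_t$ be a common answer on $F_{\nu_t}$. The continuation of $\Pi_t$ after $w_t$ has cost less than $f-k$ and is $\delta_t$-accurate on $S_t\cap F_{\nu_t}$. By induction, $\nu_t(S_t)\to0$. Dominated convergence gives $\mu_t(S_t)=\mathbb E\,\nu_t(S_t)\to0$.

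**Part 2 (From accuracy to regret).** Apply the claim with $\mu_t=\mathrm{vol}\in\mathcal M(n-1,0)$. It gives a $\delta>0$ such that no small protocol is $\delta$-accurate on a Borel set of volume greater than $\eta/2$.

Choose a compact $K\subset\Delta^\circ$ with $\mathrm{vol}(K)\ge1-\eta/2$. By compactness, there is a $c>0$ with
$$\mathbb E_pL(u,Y)-\mathbb E_pL(\Gamma(p),Y)\ge c\qquad\text{whenever }p\in K,\ \|u-\Gamma(p)\|=\delta.$$
Let $L'\in\mathcal C_d$ be within $c/4$ of $L$ on the closed $\delta$-neighborhood of $\Gamma(K)$. For $L'$, the displayed difference is at least $c/2$. By convexity, this remains true when $\|u-\Gamma(p)\|\ge\delta$.

A small protocol that is $(c/4)$-optimal for $L'$ on $S$ is therefore $\delta$-accurate on $S\cap K$. Thus $\mathrm{vol}(S)\le\eta$. ∎

## 4 Existence of Indivisible Losses

Twistedness concerns every slice, including slices designed with knowledge of the loss. We show that it nevertheless holds densely, which yields discrete examples (§4.1). We then verify it for two familiar losses (§4.2).

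### 4.1 Generic Convex Losses and Discrete Targets

A slice has boundedly many parameters, while a slice that violates Definition 5 imposes arbitrarily many conditions on the loss. Parameter counts of this kind go back to Hilbert's discussion of superpositions of analytic functions [11].

**Lemma 3.** *Let $L$ be regular, and suppose that on $\Omega$ each $L(\cdot,y)$ is a polynomial of degree at most $N$, where $N\ge2n^2+1$. If all $J=n\binom{N+d}{d}$ coefficients are algebraically independent over $\mathbb Q$, then $L$ is twisted.*

*Proof.* If $\Gamma\equiv u$, then $G(u)=0$. This expresses the $nd$ linear coefficients through the other coefficients and the $d$ coordinates of $u$, contradicting independence.

Now suppose that on a slice $F$ of dimension $f$, the maximal rank of $\Gamma|_F$ is $\rho$, where $1\le\rho<\min(d,f)$. Let $B$ be the $n\times(f+1)$ matrix in (2).

Some $\rho$ coordinates of $\Gamma|_F$ form a submersion near some point. So $\Gamma(F)$ contains $T=n^2+1$ distinct points $u_1,\dots,u_T$ at which these $\rho$ coordinates are rational. Let $\mathbb K$ be the field generated by the entries of $B$ and the coordinates of these points. Then
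$$\operatorname{trdeg}_{\mathbb Q}\mathbb K\le n^2+T(d-\rho).$$

Consider the linear map from coefficient vectors to the tuple $(G(u_t)B)_{t\le T}$. Its matrix has entries in $\mathbb K$. It is surjective, because $B$ has full column rank and gradients at the $u_t$ can be prescribed freely. Indeed,
$$\langle g,u-u_t\rangle\prod_{t'\ne t}\frac{\|u-u_{t'}\|^2}{\|u_t-u_{t'}\|^2}$$
has degree at most $2T-1\le N$, gradient $g$ at $u_t$, and gradient zero at the other points.

After an invertible $\mathbb K$-linear change of coordinates, the entries of the matrices $G(u_t)B$ are therefore among the $J$ coordinates of the coefficient vector. By (2), each of these $d\times(f+1)$ matrices has rank at most $\rho$. Such matrices form a variety of codimension $(d-\rho)(f+1-\rho)\ge2(d-\rho)$. So the coefficients have transcendence degree at most $J-2T(d-\rho)$ over $\mathbb K$. Over $\mathbb Q$, this gives
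$$J\le n^2+T(d-\rho)+J-2T(d-\rho)\le J+n^2-T<J,$$
a contradiction. ∎

**Theorem 2.** *For every $\eta\in(0,1)$, the $(d,\eta)$-indivisible losses contain an open dense subset of $\mathcal C_d$.*

*Proof.* By Theorem 1, it suffices to approximate any $L_0\in\mathcal C_d$ on a given ball by a twisted loss.

Mollify $L_0$ and add a small multiple of $1+\|u\|^2$. The resulting loss $L_1$ is smooth, positive, and strongly convex. Choose a larger ball about the origin such that $L_1(u,y)>L_1(0,y)$ on its boundary for every $y$.

On this ball, approximate each $L_1(\cdot,y)$ in $C^2$ by a polynomial $P_y$. Close approximations are positive, have positive definite Hessians, and satisfy the same boundary inequality. These conditions are open, so we may perturb the coefficients to meet the hypothesis of Lemma 3.

Let $L(\cdot,y)$ be the supremum of the tangent planes of $P_y$ at points of the ball. It equals $P_y$ on the ball and exceeds $P_y(0)$ outside it. Hence $L\in\mathcal C_d$ is regular, with $\Omega$ the open ball, and Lemma 3 applies. ∎

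Openness lets us pass to discrete targets and obtain our main result.

**Theorem 3.** *For all $2\le d\le n-1$ and $\eta\in(0,1)$, there is a discrete loss $\ell$ on $n$ outcomes that has a calibrated polyhedral surrogate of dimension $d$ and is $(d,\eta)$-indivisible. In particular, instances of dimensions $k_1,\dots,k_m$ can form a consistent protocol for $\ell$ if and only if*
$$\max_jk_j\ge d\qquad\text{or}\qquad\sum_jk_j\ge n-1.$$
*The condition is the same for parallel protocols.*

*Proof.* Polyhedral losses are dense in $\mathcal C_d$: take the maximum of zero and finitely many supporting affine functions. By Theorem 2, some polyhedral $L\in\mathcal C_d$ is $(d,\eta)$-indivisible.

For each $p\in\Delta$, the functional $\langle p,t\rangle$ attains its minimum on a face of the polyhedron $\{(u,t):t_y\ge L(u,y)\ \forall y\}$. Choosing one point in each nonempty face gives a finite set $\mathcal R\subset\mathbb R^d$ that contains an optimal report for every $p$.

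Let $\ell$ be the restriction of $L$ to $\mathcal R$. The two losses have the same regrets on $\mathcal R$, so $\ell$ is $(d,\eta)$-indivisible. This proves necessity.

Finocchiaro et al. [9] prove that a nonnegative polyhedral loss has a calibrated link for its restriction to any such set $\mathcal R$. So one instance of dimension $d$ suffices. Total dimension $n-1$ suffices by Proposition 1. Both protocols are parallel. ∎

Since $\eta$ is arbitrary, the lower bound survives a restriction to any prescribed set of distributions of positive volume, such as a low-noise region. Randomizing the protocol does not help either, since the volume bound holds for each realization.

The loss in Theorem 3 has many reports. Against sequential protocols this is unavoidable, as the classical cutting-plane method shows (Appendix B.2).

**Proposition 2.** *Let $\ell$ be obtained as above from any polyhedral $L\in\mathcal C_d$. Then $\ell$ has a consistent protocol of width $1$ and cost at most $(d+1)\big(1+(d+1)\ln|\mathcal R|\big)$.*

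### 4.2 Exponential and Logistic Losses on an Embedding

By Proposition 1, the square loss on an embedding $(v_y)$ splits into $d$ scalar instances. Keeping the embedding and changing the loss can give the opposite extreme.

**Theorem 4.** *Let $(v_y)_{y\in\mathcal Y}$ be points of $\mathbb R^d$ with algebraically independent coordinates, whose convex hull has the origin in its interior. Let $\phi(t)=e^{-t}$ or $\phi(t)=\ln(1+e^{-t})$. Then $L(u,y)=\phi(\langle u,v_y\rangle)$ is twisted. Hence it is $(d,\eta)$-indivisible for every $\eta$, and every Borel set on which a small protocol is exactly optimal has volume zero.*

Algebraic independence holds for Lebesgue-almost every embedding. The first loss has the form used in multiclass AdaBoost [21], with $d$-dimensional codewords. The second is logistic regression on $n$ signed design points.

*Sketch.* The gradients are $x_yv_y$, where $x_y=\phi'(\langle u,v_y\rangle)$. On a slice of deficient rank $\rho$, the functions $x_y$ satisfy more than $d-\rho$ independent algebraic relations. Ax's theorem on the transcendence of exponentials [2] allows at most $d-\rho$. Appendix B.2 gives the full proof.

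## 5 The Mode under Low Noise with Parallel Instances

A related separation holds for ordinary classification once we ask for a regret bound. Following [1, 16], let $\Theta_\alpha=\{p\in\Delta:\max_yp_y\ge1-\alpha\}$.

To fix the scale, we use *normalized instances*. Each is a convex loss on a compact convex set $U\subset\mathbb R^k$ that is $1$-Lipschitz in some norm in which $U$ has diameter at most $1$. A parallel family $M_1,\dots,M_m$ with link $\Upsilon$ has *regret constant* $\kappa$ on $\Theta_\alpha$ if
$$\mathrm{reg}_{0\text{-}1}\big(\Upsilon(w_1,\dots,w_m),p\big)\le\kappa\max_j\mathrm{reg}_{M_j}(w_j,p)$$
for all reports $w_1,\dots,w_m$ and all $p\in\Theta_\alpha$.

**Theorem 5.**

*(a) If $\alpha<1/2$, then $\lceil\log_2n\rceil$ normalized scalar instances achieve $\kappa=2/(1-2\alpha)$.*

*(b) If $\alpha<1$ and $s=\lceil1/(1-\alpha)\rceil$, then one normalized instance of dimension $O(s^3\log n)$ achieves $\kappa=s+1$.*

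*(c) If $\alpha>1/2$, then any $m$ normalized instances of dimension at most $k$ with regret constant $\kappa$ satisfy*
$$m\ge\frac{n-1}{(1+4\kappa)^{2k}}.$$

For fixed $\alpha\in(1/2,1)$, matching (b) with instances of dimension $o(\log n)$ thus takes $n^{1-o(1)}$ of them. Part (a) is the familiar binary encoding [1, 16], included for comparison. We prove (a) and (b) in Appendix B.3.

*Proof of (c).* Fix a label $b$ and consider any $a\ne b$. Write $M_j(w)\in\mathbb R^n$ for the vector of losses, and let $H_j(q)=\min_w\langle q,M_j(w)\rangle$.

Each $H_j$ is concave and positively homogeneous, so its restriction to the hyperplane $\{q_a=q_b\}$ is differentiable almost everywhere. As $\alpha>1/2$, we can choose a common point of differentiability $p\in\Delta^\circ$ at which $p_a=p_b$ exceeds both $1-\alpha$ and all other coordinates.

The loss vectors of minimizers of $M_j$ at $p$ are supergradients of $H_j$. Any two of them therefore differ by $\lambda(e_a-e_b)$ for some $\lambda$. Let $\lambda_j$ be the largest such $\lambda$.

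Choose minimizers $w_1,\dots,w_m$ at $p$. For one choice of sign and all small $t>0$, their link has 0-1 regret at least $2t$ at $p\pm t(e_a-e_b)$. By Danskin's formula for the directional derivative of a minimum, the regret of $w_j$ there is at most $2\lambda_jt+o(t)$. So $\lambda_j\ge1/\kappa$ for some $j$. Assign $a$ to this instance, and choose reports $w^a,\bar w^a$ with
$$M_j(w^a)-M_j(\bar w^a)=\lambda_j(e_a-e_b).$$

Suppose $a'\ne a$ is assigned to the same instance. The loss on outcome $a$ differs by at least $1/\kappa$ between $w^a$ and $\bar w^a$, and is equal at $w^{a'}$ and $\bar w^{a'}$. Therefore
$$\|w^a-w^{a'}\|+\|\bar w^a-\bar w^{a'}\|\ge1/\kappa.$$
The pairs assigned to one instance are thus $1/(2\kappa)$-separated in the product maximum norm. They lie in a unit ball of dimension at most $2k$. Comparing volumes, there are at most $(1+4\kappa)^{2k}$ of them. All $n-1$ labels other than $b$ are assigned, which gives the bound. ∎

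## 6 Discussion and Conclusion

The convenient behavior of square-loss embeddings under splitting is exceptional. For a typical convex surrogate, lowering the dimension of each instance by one raises the total dimension from $d$ to $n-1$. Sequential training, randomization, and partial consistency do not change this. Joint prediction dimension is therefore a resource that additional instances cannot in general replace cheaply.

Theorems 1–4 rely on compactness, and give no explicit bound on the regret $\varepsilon$ or on the number of reports. Quantitative versions would be valuable. By Proposition 2, the discrete examples need $\exp(\Omega(n/d^2))$ reports when $n\gg d^2$. We leave open whether polynomially many reports can defeat all *parallel* protocols without the regret assumption of Theorem 5. Another question is whether the geometric median of generic points is twisted.

**Broader Impacts:** This work is theoretical. It may inform the choice between joint training and reductions to smaller problems, and we foresee no specific harms.

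## References

[1] A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[3] A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. *ALT*, 2009.

[4] L. Caravenna and S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *Journal of Functional Analysis*, 258, 2010.

[5] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55, 2005.

[6] T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 2, 1995.

[7] S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18, 2015.

[8] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.

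[9] J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 25, 2024.

[10] R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

[11] D. Hilbert. Mathematical problems (Problem 13). *Bulletin of the AMS*, 8, 1902.

[12] N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.

[13] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

[14] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Transactions on Information Theory*, 61, 2015.

[15] M. Naszódi, Z. Szilágyi, and M. Weiner. Higher rank antipodality. arXiv preprint, 2023.

[16] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

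[17] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

[18] H. Ramaswamy, B. Srinivasan Babu, S. Agarwal, and R. Williamson. On the consistency of output code based learning algorithms for multiclass learning problems. *COLT*, 2014.

[19] H. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12, 2018.

[20] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[21] J. Zhu, H. Zou, S. Rosset, and T. Hastie. Multi-class AdaBoost. *Statistics and Its Interface*, 2, 2009.

## A Notation Table

| Notation | Meaning |
|---|---|
| $\Delta^\circ$, $\mathrm{vol}$ | Distributions of full support; uniform measure |
| $\mathcal C_d$ | Nonnegative convex losses on $\mathbb R^d$ |
| $\Gamma(p)$, $G(u)$ | Minimizer and gradient matrix of a regular loss |
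| $F=A\cap\Delta^\circ$, $T_F$ | A slice and its direction space |
| $M$, $H$ | An instance and its minimum expected loss |
| $\mathcal M(f,r)$ | Measures with polynomial density of degree at most $r$ on an $f$-dimensional slice |
| $\Theta_\alpha$ | Distributions with $\max_yp_y\ge1-\alpha$ |

## B Omitted Proofs

### B.1 Omitted Proofs from §3

**Proof of Lemma 1.** (a) Pass to a subsequence along which the subspaces spanned by $F_{\nu_t}$ converge to a subspace $A$. The measure $\nu$ is supported on $A\cap\Delta$, so $F=A\cap\Delta^\circ$ is nonempty and is a slice of dimension $f$.

Choose affine isometries $\iota_t:\operatorname{aff}F\to\operatorname{aff}F_{\nu_t}$ that converge to the identity. The sets $\iota_t^{-1}(F_{\nu_t})$ are uniformly bounded and eventually contain any given compact subset of $F$. Their indicators converge to that of $F$ off its relative boundary.

The pulled-back densities are polynomials of degree at most $r$, and eventually have $L^1$ norm at most $1$ on a fixed ball in $F$. A subsequence therefore converges coefficientwise. By dominated convergence, the limit polynomial is the density of $\nu$ on $F$.

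In particular, $\mathcal M(f,r)$ is Borel, being the intersection of its closure with the open set $\{\nu:\nu(\Delta^\circ)>0\}$.

(b) The probability measures on $\Delta$ form a compact metric space, so the laws of $\nu_t$ converge along a subsequence. Skorokhod's representation theorem realizes this as almost sure convergence to some $\nu$. Testing against continuous functions gives $\mathbb E\nu=\mu$. Hence $\nu(\Delta^\circ)=1$ almost surely, and (a) applies. ∎

**Proof of Lemma 2.** Write $F=F_\mu$, let $\theta$ be the density of $\mu$, and let $H(p)=\min_w\mathbb E_pM(w,Y)$.

A slice has a common answer exactly when $H$ is affine on it. One direction is immediate. For the other, the regret of an answer at one point of the slice is then a nonnegative affine function that vanishes at a relative interior point, and so vanishes throughout. By Lemma 1(a), this property defines a relatively closed subset of $\mathcal M(f-k,r+k)$.

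*Step 1: smoothing.* Let $\chi_i$ be a smooth symmetric probability density supported in the ball of radius $1/i$. Define
$$M_i(w,y)=(M(\cdot,y)*\chi_i)(w)+\|w\|^2/i+\langle b_{i,y},w\rangle,\qquad\|b_{i,y}\|\le1/i.$$
This loss is smooth and strongly convex, so its minimizer $w_i(p)$ is smooth in $p$. Let $G_i(w)$ be its gradient matrix.

We choose the $k\times n$ matrix $b_i=(b_{i,y})_y$ so that $G_i(w_i(p))$ has rank $k$ on $T_F$ for almost every $p\in F$. To see that this is possible, fix $p$. The minimizer depends on $b_i$ only through $b_ip$. Since $p\notin T_F$, the restriction of $b_i$ to $T_F$ can be varied freely while $b_ip$ is held fixed. So the rank is $k$ for almost every $b_i$, and Fubini's theorem gives the required choice.

*Step 2: the smooth case.* Apply the coarea formula to $w_i:F\to\mathbb R^k$ on the set where its rank is $k$. The fiber over $w$ is $\{q\in F:G_i(w)q=0\}$, a slice of dimension $f-k$. By formula (1) for $M_i$, the Jacobian at $q$ is a factor depending only on $w$, divided by $\det\sum_yq_y\nabla^2M_i(w,y)$. The conditional density on the fiber is therefore proportional to
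$$\theta(q)\,\det\Big(\sum_yq_y\nabla^2M_i(w,y)\Big).$$
This is a polynomial in $q$ of degree at most $r+k$. Thus $\mu=\mathbb E\nu_i$ for a random $\nu_i\in\mathcal M(f-k,r+k)$, and the minimum expected loss $H_i$ of $M_i$ is affine on $F_{\nu_i}$.

*Step 3: the limit.* We have $M_i\to M$ pointwise, and $M_i\ge M-1/(4i)$ by Jensen's inequality. Hence $H_i\to H$ on $\Delta^\circ$. The convergence is locally uniform because these functions are concave.

By Lemma 1(b), we may assume $\nu_i\to\nu$ almost surely, with $\mathbb E\nu=\mu$. By Lemma 1(a), the identity $2H_i\big((q+q')/2\big)=H_i(q)+H_i(q')$ on $F_{\nu_i}$ passes to $H$ on $F_\nu$. So $H$ is affine on $F_\nu$. ∎

*Remark.* If the infimum $H$ is finite but not attained, one may take answers to be minimizing sequences. On $F_\nu$, the regret of each report is nonnegative and affine. A sequence that is minimizing at one point of $F_\nu$ is therefore minimizing at all of them, and Lemma 2 and Theorem 1 continue to hold.

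### B.2 Omitted Proofs from §4

**Proof of Proposition 2.** Maintain a set $\mathcal R'$, initially $\mathcal R$. By the centerpoint theorem, there is an $x\in\mathbb R^d$ such that every closed halfspace containing $x$ contains at least $|\mathcal R'|/(d+1)$ points of $\mathcal R'$.

Choose $g_y\in\partial L(x,y)$, and use $d+1$ scalar instances to obtain $\mathbb E_pL(x,Y)$ and $g=\mathbb E_pg_Y$. Delete all $r\in\mathcal R'$ with $\langle g,r-x\rangle\ge0$. None of them has smaller expected loss than $x$.

After at most $1+(d+1)\ln|\mathcal R|$ rounds, $\mathcal R'$ is empty. The best queried point is then optimal for $L$, and its calibrated link is optimal for $\ell$. ∎

For Theorem 4 we use the following result.

**Ax's theorem** [2, Theorem 3]. *Let $z_1,\dots,z_r$ be germs of analytic functions of $t_1,\dots,t_\rho$ that are linearly independent over $\mathbb Q$ modulo constants. Then*
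$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})\ge r+\operatorname{rank}(\partial z_i/\partial t_j).$$

**Proof of Theorem 4.** Let $V$ be the $d\times n$ matrix with columns $v_y$. Any $d$ of its columns are linearly independent. For $p\in\Delta^\circ$, the expected loss is coercive and has positive definite Hessian, so $L$ is regular. Moreover,
$$G(u)=V\operatorname{diag}(x),\qquad x_y=\phi'(\langle u,v_y\rangle)\ne0.$$
This matrix has rank $d$, so $\Gamma$ is nonconstant.

Suppose that on a slice $F=A\cap\Delta^\circ$ of dimension $f$, the maximal rank of $\Gamma|_F$ is $\rho$, where $1\le\rho<\min(d,f)$. Let this rank be attained at $p$. Restrict $\Gamma$ to a suitable $\rho$-dimensional affine piece of $F$ through $p$ to obtain an analytic immersion $u(t)$, with $u(0)=\Gamma(p)$. Put $z_y(t)=\langle u(t),v_y\rangle$ and $x_y(t)=\phi'(z_y(t))$.

Let $X\subseteq\mathbb C^n$ be the Zariski closure of the germ $x(t)$. It is irreducible. For both choices of $\phi$ we have $\mathbb C(x_y)=\mathbb C(e^{z_y})$, so
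$$\dim X=\operatorname{trdeg}_{\mathbb C}\mathbb C(e^{z_y}:y\in\mathcal Y).$$

*Step 1: $X$ has codimension at most $d-\rho$.* Let $E$ be the space of $a\in\mathbb R^d$ for which $\langle u(t),a\rangle$ is constant, and let $c=\dim E<d$. The rational relations among the $z_y$ modulo constants are the vectors $\xi\in\mathbb Q^n$ with $V\xi\in E$.

These relations form a space of dimension at most $c$. Indeed, for independent $\xi_1,\dots,\xi_{c+1}\in\mathbb Q^n$, a maximal minor of $V[\xi_1\cdots\xi_{c+1}]$ is a nonzero rational polynomial in the entries of $V$. It does not vanish, so the vectors $V\xi_i$ cannot all lie in $E$.

Choose among the $z_y$ a basis over $\mathbb Q$ modulo constants. It has at least $n-c$ elements, and its Jacobian has rank $\rho$. By Ax's theorem, the $z_y$ and $e^{z_y}$ together have transcendence degree at least $n-c+\rho$. The $z_y$ alone have transcendence degree at most $d-c$. Hence $\dim X\ge n-(d-\rho)$.

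*Step 2: the tangent space of $X$.* By (2), the matrix $V\operatorname{diag}(x)B$ has rank at most $\rho$ on $X$, and rank exactly $\rho$ at $x(0)$. Define
$$W=\{V^\top a:a^\top G(u(0))B=0\},\qquad Q=A\cap\ker G(u(0)).$$
Then $\dim W=d-\rho\ge1$, $\dim Q=f+1-\rho\ge2$, and $p\in Q$.

At a matrix of rank $\rho$, the tangent space to the matrices of rank at most $\rho$ consists of those that map its kernel into its image. So the Zariski tangent space of $X$ at $x(0)$ is annihilated by every coordinatewise product $w\circ q$ with $w\in W$ and $q\in Q$. That tangent space has dimension at least $\dim X$. By Step 1, the products span a space of dimension at most $d-\rho$.

*Step 3: a contradiction.* We use a stabilizer argument familiar from products of linear codes [14]. Since $p$ has full support, $W\circ p$ already has dimension $d-\rho$. Choose $q\in Q$ not proportional to $p$. Then $W\circ q\subseteq W\circ p$, so the diagonal matrix with entries $q_y/p_y$ preserves $W$. It therefore has an eigenvector $V^\top a\ne0$ in $W$, with real eigenvalue $\lambda$.

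At most $d-1$ coordinates of $V^\top a$ vanish, and $q_y=\lambda p_y$ at all the others. Thus $q-\lambda p$ is a nonzero vector in the kernel of $V\operatorname{diag}(x(0))$ with at most $d-1$ nonzero coordinates. This contradicts the independence of any $d$ columns of $V$.

So $L$ is twisted, and the remaining statements follow from Theorem 1. ∎

### B.3 Omitted Proofs from §5

**Proof of Theorem 5(a).** Give the labels distinct binary strings $c(y)$ of length $\lceil\log_2n\rceil$. Let $M_j(w,y)=|w-c_j(y)|$ on $[0,1]$. Link by rounding each coordinate, and output any label if the rounded string is unused.

If the output is not the mode $y^*$, then $|w_j-c_j(y^*)|\ge1/2$ for some $j$. That instance has regret at least $(1-2\alpha)/2$, while the 0-1 regret is at most $1$. ∎

**Proof of Theorem 5(b).** The construction takes a minimum over hashes, as in the count-min sketch [5] and, for bits, the abstain surrogate of [19]. Perfect hashing plays a related geometric role in [15].

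Let $N=(s+1)^2$ and $D=\lceil(s+1)\log_2n\rceil$. A random map $\mathcal Y\to[N]$ is injective on a given set of at most $s+1$ labels with probability greater than $1/2$. By a union bound, there are maps $h_1,\dots,h_D$ such that each such set is mapped injectively by one of them.

Let $U$ be the product of $D$ probability simplices on $[N]$, with the maximum norm. Define
$$x_y(w)=\min_jw_{j,h_j(y)},\qquad M(w,y)=1-x_y(w),$$
and link $w$ to a label maximizing $x_y(w)$. This is a normalized instance of dimension $ND=O(s^3\log n)$. By the choice of the $h_j$, any $s+1$ of the numbers $x_y$ sum to at most $1$.

Fix $w\in U$ and $p\in\Theta_\alpha$, and let $\pi=\max_yp_y\ge1/s$. Some report has $x_y=1$ for a mode $y$, so
$$\mathrm{reg}_M(w,p)\ge\pi-\sum_yp_yx_y.$$
Order the labels so that $x_1\ge x_2\ge\cdots$ and the link outputs label $1$, padding with zeros if $n\le s$. Put $t=x_{s+1}$ and $\sigma=\sum_{i\le s}(x_i-t)$. Then $\sigma+(s+1)t\le1$ and $x_1-t\ge\sigma/s$. Also,
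$$\sum_yp_yx_y\le t+\sum_{i\le s}p_i(x_i-t)\le\pi st+\pi\sigma-(\pi-p_1)\frac{\sigma}{s}.$$
Since $1-\sigma-st\ge(1-\sigma)/(s+1)\ge0$, we conclude that
$$\mathrm{reg}_M(w,p)\ge\pi\,\frac{1-\sigma}{s+1}+(\pi-p_1)\frac{\sigma}{s}\ge\frac{\pi-p_1}{s+1}.$$
The numerator on the right is the 0-1 regret of the linked label. ∎
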